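\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Federated Bayesian Optimization via Filtered Elimination:\\
Near-Optimal Regret for Every Unknown Heterogeneity Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{federated Bayesian optimization} (FBO), agents with different black-box objectives exchange messages in order to reduce their regret.
Dai, Low and Jaillet bounded the regret of \emph{federated Thompson sampling} (FTS) by $\Ot(\gamma_T\sqrt T)$ plus a penalty for using the other agents, where $\gamma_T$ is the maximum information gain.
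That bound shows no gain from collaboration.
We give an algorithm, \emph{federated filtered elimination} (FFE), that needs no information about the heterogeneity.
For every kernel on a finite domain, its expected regret averaged over $N$ agents is
\[
\Ot\Big(\sqrt{T\gamma_{NT}/N}+\min_{x,\ \tau\le s\le T}\Big\{\sqrt{s\gamma_s}+\frac TN\sum_{n=1}^N\min\big(\Delta_n(x),\sqrt{\gamma_s/s}\big)\Big\}\Big),
\]
where $\Delta_n(x)$ is the suboptimality of $x$ for agent $n$.
The parameter $\tau$ also caps the regret of every individual agent at $\Ot(T\sqrt{\gamma_\tau/\tau})$.
For $\tau=1$, a shared maximizer is enough for a linear speedup, and an unknown fraction $\beta$ of arbitrary agents adds only $\Ot(\sqrt{\beta T\gamma_T})$.
For the target agent of FTS, we obtain a high-probability bound that is never worse than that of FTS and decreases as the other agents become more similar and more numerous.
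Lower bounds for general kernels show that the dependence on the heterogeneity and the price of the individual cap are optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Bayesian optimization} (BO) maximizes an unknown function from a limited number of noisy queries.
When many devices or institutions face related tasks of this kind, each would like to profit from the queries of the others.
Dai, Low and Jaillet~\cite{dai2020} formalized this as \emph{federated BO} (FBO) and proposed \emph{federated Thompson sampling} (FTS).
Their main theorem says that FTS remains a no-regret algorithm however different the agents are.
However, their bound is smallest when the other agents are ignored, and it is then of order $\gamma_T\sqrt T$.

The two extreme cases are now understood.
An agent working alone can achieve regret $\Ot(\sqrt{T\gamma_T})$~\cite{valko,camilleri}, and this is nearly optimal for every non-constant kernel~\cite{ma}.
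If $N$ agents are known to have the same objective, they can achieve $\Ot(\sqrt{T\gamma_{NT}/N})$ each~\cite{pavlovic}.
Between the extremes, the closest guarantees~\cite{wang,do,sessa} depend on a radius within which \emph{all} objectives lie, so their worst-case bounds lose the speedup as soon as one agent is an outlier.
Going beyond a radius raises three difficulties.

The first is that outliers distort the pooled data.
We let every agent spend $s$ queries of its own on a \emph{filter}, which passes a recommended input if it is nearly optimal for that agent and replaces it otherwise.
The agents then search jointly for the recommendation that works best after filtering.
A filter caps both the loss of a dissenting agent and its influence on the others.

The second is that the right value of $s$ depends on the unknown heterogeneity.
A large $s$ forfeits the speedup, and a small $s$ leaves disagreements unnoticed.
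We try every dyadic value on a random group of agents, using smaller groups for larger values, and adopt the largest value whose measured gain exceeds its price.
The extra cost of these trials is of the same order, up to logarithms, as the regret of identical agents.

The third is that a small average regret does not protect an individual, whereas the guarantee of FTS does.
We impose a minimum value $s\ge\tau$, which protects every agent, and prove that the cost of doing so is unavoidable.

The resulting algorithm is \emph{federated filtered elimination} (FFE, Section~\ref{sec:algo}).
Section~\ref{sec:theory} states our three results.
Theorem~\ref{thm:main} bounds the regret of $N$ agents that optimize concurrently.
Theorem~\ref{thm:target} treats the target agent of~\cite{dai2020}, including the case where the other agents only send FTS messages.
Theorem~\ref{thm:lower} gives the lower bounds.
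The improvements come from new algorithms; we do not claim them for Thompson sampling itself.

\section{Background}
\label{sec:background}
\textbf{Kernels and Effective Dimension.}
As in~\cite{dai2020}, the domain $\X$ is finite.
Let $k$ be any positive semidefinite kernel on $\X$, scaled so that $\max_xk(x,x)=1$.
Write $k(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^{|\X|}$.
The unit ball of the \emph{reproducing kernel Hilbert space} (RKHS) consists of the functions $x\mapsto\phi(x)^\top\omega$ with $\|\omega\|_2\le1$, and these take values in $[-1,1]$.
For noise variance $\sigma^2>0$, the maximum information gain~\cite{srinivas} is
$\gamma_t\triangleq\max_{x_1,\dots,x_t}\frac12\log\det\big(I+\sigma^{-2}\sum_{i\le t}\phi(x_i)\phi(x_i)^\top\big)$.

For a distribution $\pi$ on $\X$, let $\Sigma(\pi)\triangleq\E_{x\sim\pi}[\phi(x)\phi(x)^\top]$.
For real $s\ge1$, define
\begin{equation}
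\kappa_s\triangleq\max_\pi\tr\big[s\Sigma(\pi)(I+s\Sigma(\pi))^{-1}\big],\qquad w_s\triangleq\sqrt{\kappa_s/s}.
\label{eq:kappa}
\end{equation}
The quantity $\kappa_s$ is a maximum effective dimension (cf.~\cite{camilleri,janz,ma}), and $w_s$ is roughly the accuracy that $s$ queries provide.
For integer $s$ and up to factors depending on $\sigma$, $\kappa_s$ lies between $\gamma_s/\log(2s)$ and $\gamma_s$ (Lemma~\ref{lem:kappa}).
Our upper bounds therefore remain true with $\gamma$ in place of $\kappa$.

\textbf{Problem Setting.}
Agents $\A_1,\dots,\A_N$ have objectives $g_1,\dots,g_N$, and a further \emph{target agent} $\A$ has objective $f$.
All objectives have RKHS norm at most $B$.
We take $B=1$; dividing the observations by $B$ gives the general case, in which the factor $1+\sigma$ in our upper bounds becomes $B+\sigma$.
In each iteration $i=1,\dots,T$, an active agent queries one input and observes its own objective there, plus independent $\mathcal N(0,\sigma^2)$ noise.
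Between iterations, the agents may communicate through a server.
With $x_{n,i}$ denoting the queries of $\A_n$, let
\[
\Delta_n(x)\triangleq\max_{x'}g_n(x')-g_n(x),\qquad R^n_T\triangleq\sum_{i=1}^T\Delta_n(x_{n,i}),\qquad \bar R_T\triangleq\frac1N\sum_{n=1}^NR^n_T .
\]
The gap $\Delta(x)$ and the regret $R_T$ of the target are defined in the same way from $f$.
Let $d_n\triangleq\max_x|f(x)-g_n(x)|$, so that
\begin{equation}
|\Delta(x)-\Delta_n(x)|\le2d_n\qquad\text{for all }x\in\X.
\label{eq:gapdist}
\end{equation}
Our algorithms know $k$, $B$, $\sigma$, $N$ and $T$, and nothing about how the objectives are related.
We write $[N]\triangleq\{1,\dots,N\}$.
For a confidence parameter $\delta\in(0,1)$, we use
\begin{equation}
L\triangleq\log(13N|\X|T^3/\delta),\qquad\lambda\triangleq5(1+\sigma)\sqrt L,\qquad\epsilon_s\triangleq\lambda w_s .
\label{eq:L}
\end{equation}
The notation $\Ot$ hides powers of $L$ and factors depending on $\sigma$, but never $\gamma$ or $\kappa$.

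\textbf{The Guarantee of FTS.}
In FTS, agent $\A_n$ uses its $t_n$ observations and $M$ random features to draw a function $\hat g_n$ from an approximate posterior.
With probability $p_i$, the target takes a Thompson sampling step of its own in iteration $i$.
Otherwise it draws $n$ from a distribution $P_N$ and queries the maximizer of $\hat g_n$.
Theorem~1 of~\cite{dai2020} states that, with probability at least $1-\delta$,
\begin{equation}
R_T=\Ot\Big((B+1/p_1)\gamma_T\sqrt T+\sum_{i=1}^T\psi_i\Big),
\label{eq:fts}
\end{equation}
where $\psi_i=2(1-p_i)\sum_nP_N[n]\,\Ot(M^{-1/2}Bt_n^2+B+\sqrt{\gamma_{t_n}}+\sqrt M+d_n+\sqrt{\gamma_i})$.
The theorem covers both other agents with fixed data and agents that optimize concurrently.

\section{Federated Filtered Elimination (FFE)}
\label{sec:algo}
\subsection{Plans and Filters}
A \emph{plan} for a group $G$ of $m$ agents is a vector $\theta=(\theta_n)_{n\in G}$ that assigns an input to each member.
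Its value is $V(\theta)\triangleq\frac1m\sum_{n\in G}g_n(\theta_n)$.
Algorithm~\ref{alg:elim} searches a finite set $\Theta$ of plans in $2t-1$ iterations, where $t$ is a power of two.
It combines policy elimination~\cite{dudik} with a regularized design and a robust estimator in the style of~\cite{camilleri}.

Consider a phase of length $r$ in which the surviving plans form a set $E$.
The server picks a distribution $q$ on $E$ that maximizes $\sum_{n\in G}\log\det\Lambda_n$, where
\begin{equation}
\Lambda_n\triangleq I+mr\,\Sigma_n,\qquad\Sigma_n\triangleq\E_{\vartheta\sim q}[\phi(\vartheta_n)\phi(\vartheta_n)^\top].
\label{eq:design}
\end{equation}
For $j=1,\dots,r$, each member $n$ independently draws $\vartheta\sim q$, queries $X_{n,j}=\vartheta_n$ and observes $Y_{n,j}$.
The value of $\theta\in E$ is estimated by
\begin{equation}
\hat V(\theta)\triangleq\sum_{n\in G}\sum_{j=1}^r\operatorname{clip}\big(\phi(\theta_n)^\top\Lambda_n^{-1}\phi(X_{n,j})\big)\,Y_{n,j},
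\label{eq:est}
\end{equation}
where $\operatorname{clip}$ is the projection onto $[-w_{mr}/\sqrt L,\ w_{mr}/\sqrt L]$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE $E\leftarrow\Theta$ and $m\leftarrow|G|$
\FOR{$r=1,2,4,\dots,t$}
\STATE Query for $r$ iterations using the design~\eqref{eq:design}, and compute the estimates~\eqref{eq:est}
\STATE $\hat\theta\leftarrow\arg\max_{\theta\in E}\hat V(\theta)$ and $E\leftarrow\{\theta\in E:\hat V(\theta)\ge\hat V(\hat\theta)-4\epsilon_{mr}\}$
\ENDFOR
\RETURN $E$ and $\hat\theta$
\end{algorithmic}
\caption{\textsc{Elim}$(G,\Theta,t)$}
\label{alg:elim}
\end{algorithm}

For a single agent, a plan is just an input.
Agent $\A_n$ builds a \emph{filter of level $s$} by running \textsc{Elim}$(\{n\},\X,s)$ locally and setting $\Pi_n(x)\triangleq x$ for $x\in E$ and $\Pi_n(x)\triangleq\hat\theta$ otherwise.
With high probability (Lemmas~\ref{lem:est} and~\ref{lem:elim}), this costs regret at most $30s\epsilon_s$ and ensures
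\begin{equation}
\Delta_n(\Pi_n(x))\le\min\{\Delta_n(x),6\epsilon_s\}\qquad\text{for all }x\in\X.
\label{eq:filter}
\end{equation}

\subsection{The Algorithm}
Every agent $\A_n$ keeps a \emph{default} input $z_n$, which it queries whenever it has no other instruction.
The procedure \textsc{Improve}$(G,s,t)$ looks for better defaults.
First, every $n\in G$ builds a fresh filter $\Pi_n$ of level $s$.
Then the group runs \textsc{Elim}$(G,\Theta,t)$ on
\begin{equation}
\Theta\triangleq\big\{(\Pi_n(x))_{n\in G}:x\in\X\big\}\cup\big\{(\Pi_n(z_n))_{n\in G}\big\}
\label{eq:plans}
\end{equation}
and returns $\hat\theta$.
Although the plans are personalized, there are at most $|\X|+1$ of them.

FFE (Algorithm~\ref{alg:ffe}) proceeds in \emph{stages} with doubling budgets $t$.
In each stage it runs one \emph{pilot} (lines 5--8) for each level $s$.
The size of the pilot group and the price per iteration of the level are
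\begin{equation}
m_{s,t}\triangleq\min\Big\{N,\Big\lceil\sqrt L\,\frac{Nt\epsilon_{Nt}}{s\epsilon_s}\Big\rceil\Big\},\qquad\rho_{s,t}\triangleq\frac{s\epsilon_s}t+\epsilon_{Nt}.
\label{eq:pilot}
\end{equation}

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE Choose $z_1,\dots,z_N$ arbitrarily
\FOR{$t=\tau,2\tau,4\tau,\dots$, stopping after $T$ iterations in total,}
\STATE $\hat s\leftarrow\tau$
\FOR{each power of two $s$ with $\tau<s\le t$, in increasing order,}
\STATE Draw a uniformly random subset $G\subseteq[N]$ of size $m=m_{s,t}$
\STATE $\hat\theta\leftarrow$ \textsc{Improve}$(G,s,t)$
\STATE Each $n\in G$ queries $\hat\theta_n$ for $t$ iterations and then $z_n$ for $t$ iterations. Let $\hat\Gamma$ be the mean of the first $mt$ observations minus the mean of the last $mt$
\STATE If $\hat\Gamma\ge2\rho_{s,t}$, the pilot \emph{succeeds} and $\hat s\leftarrow s$
\ENDFOR
\STATE $(z_n)_{n\in[N]}\leftarrow$ \textsc{Improve}$([N],\hat s,t)$
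\ENDFOR
\end{algorithmic}
\caption{FFE with parameter $\tau\le T$, a power of two}
\label{alg:ffe}
\end{algorithm}

\subsection{The Target Agent and Comparison with FTS}
\label{sec:target}
The target may join the federation as an ordinary member.
It may also remain a pure recipient of messages, as in FTS, and use the following \emph{filtered sampling} rule.
It first builds a filter $\Pi$ of level $\tau$ for $f$.
In each later iteration $i$, it draws $n\sim P_N$ and queries $\Pi(\hat x_{n,i})$, where $\hat x_{n,i}$ is the latest input suggested by $\A_n$ before the draw.
If the other agents send FTS messages, the suggestion is the maximizer of $\hat g_n$.
If they run FFE, it is the current default $z_n$.

Filtered sampling needs no more communication than FTS.
FFE uses $\mathcal O(\log^3(2T))$ rounds, in which agents send their filters and their contributions to~\eqref{eq:est} and to $\hat\Gamma$.
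The server needs only the group totals of these contributions, and never the query histories.
On the other hand, a message can have about $|\X|$ entries, compared with $M$ in FTS.
Like~\cite{dai2020}, we give no formal privacy guarantee.

\section{Theoretical Results}
\label{sec:theory}
We measure heterogeneity by how well one input can serve all agents when each agent's loss is truncated:
\begin{equation}
\Phi_\tau\triangleq\min_{x\in\X}\ \min_{\tau\le s\le T}\Big\{\sqrt{s\kappa_s}+\frac TN\sum_{n=1}^N\min\{\Delta_n(x),w_s\}\Big\}.
\label{eq:Phi}
\end{equation}
The first term is the cost of building filters of level $s$, and the second is the loss from recommending $x$ through them.
Below, $C$ denotes an absolute constant.
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, let $\tau\le T$ be a power of two, and let $g_1,\dots,g_N$ be arbitrary functions in the RKHS unit ball. FFE has the following guarantees.
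\begin{itemize}
\item[(a)] With probability at least $1-\delta$, every agent has $R^n_T\le C(1+\sigma)\sqrt L\;Tw_\tau$.
\item[(b)] The average regret satisfies
\[
\E[\bar R_T]\le C(1+\sigma)L^{5/2}\Big(\sqrt{T\kappa_{NT}/N}+\Phi_\tau\Big)+2\delta T .
\]
\end{itemize}
\end{theorem}

To read part (b), take $\delta=1/(2T)$ and $\tau=1$.
Different choices of $s$ in~\eqref{eq:Phi} show that one and the same algorithm achieves all of the following.
\begin{itemize}
\item For arbitrary objectives, the average regret is $\Ot(\sqrt{T\gamma_T})$ (take $s=T$).
\item If some input has average gap $\bar\Delta$, it is $\Ot(1+\sqrt{T\gamma_{NT}/N}+T\bar\Delta)$ (take $s=1$).
By~\eqref{eq:gapdist}, one can always take $\bar\Delta\le\frac2N\sum_nd_n$.
But $\bar\Delta=0$ whenever the agents share a maximizer, however much their objectives differ elsewhere.
\item If all but a fraction $\beta$ of the agents share a maximizer, it is $\Ot(1+\sqrt{T\gamma_{NT}/N}+\sqrt{\beta T\gamma_T})$ (take $s=\max\{1,\beta T\}$).
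\end{itemize}
Table~\ref{tab:compare} compares these rates with earlier ones.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Method & Identical objectives & Fraction $\beta>0$ of outliers\\
\midrule
FTS~\cite{dai2020} & $\gamma_T\sqrt T$ & $\gamma_T\sqrt T$\\
No collaboration~\cite{valko,camilleri} & $\sqrt{T\gamma_T}$ & $\sqrt{T\gamma_T}$\\
Distributed kernel bandits~\cite{pavlovic} & $\sqrt{T\gamma_{NT}/N}$ & not covered\\
Adaptive multitask UCB~\cite{sessa} & $\gamma_{NT}\sqrt{T/N}$ & $\gamma_{NT}\sqrt T$\\
FFE with $\tau=1$ & $\sqrt{T\gamma_{NT}/N}$ & $\sqrt{T\gamma_{NT}/N}+\sqrt{\beta T\gamma_T}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the regret per agent, up to logarithmic factors and additive constants. Outliers have arbitrary objectives. The bounds of~\cite{sessa} are evaluated at $NT$ sequential queries.}
\label{tab:compare}
\end{table}

The next result is the direct counterpart of~\eqref{eq:fts}. Its proof is in Appendix~\ref{app:target}.

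\begin{theorem}
\label{thm:target}
Suppose that the target uses filtered sampling with a power of two $\tau\le T$.
\begin{itemize}
\item[(a)] For arbitrary suggestions, with probability at least $1-\delta$,
\[
R_T\le\min\Big\{36T\epsilon_\tau,\ \ 30\tau\epsilon_\tau+2L+2\sum_{i=1}^T\psi'_i\Big\},
\]
where $\psi'_i\triangleq\sum_{n}P_N[n]\min\{2d_n+\Delta_n(\hat x_{n,i}),\,6\epsilon_\tau\}$.
\item[(b)] If $\A_1,\dots,\A_N$ run FFE with the same $\tau$ and $P_N$ is uniform, then with probability at least $1-2\delta$,
\[
R_T\le C(1+\sigma)L^{5/2}\Big(\sqrt{T\kappa_{NT}/N}+\sqrt{\tau\kappa_\tau}+\frac TN\sum_{n=1}^N\min\{d_n,w_\tau\}\Big).
\]
\end{itemize}
\end{theorem}

For a comparison with FTS, let $\tau$ be the largest power of two not exceeding $T/\max\{1,\kappa_T\}$.
Then $Tw_\tau\le2\kappa_T\sqrt T$ and $\sqrt{\tau\kappa_\tau}\le\sqrt T$.
Hence the target and every member of the federation have regret $\Ot(\gamma_T\sqrt T)$ in the worst case.
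This is the first term of~\eqref{eq:fts} alone, with no dependence on $d_n$, $t_n$, $M$ or $p_1$.
At the same time, part (b) gives
\[
R_T=\Ot\Big(\sqrt T+\sqrt{T\gamma_{NT}/N}+\frac1N\sum_{n=1}^N\min\{Td_n,\gamma_T\sqrt T\}\Big).
\]
With sufficiently many similar agents this is $\Ot(\sqrt T)$, so the information gain disappears from the regret.
If instead $\tau>T/2$, the worst-case guarantee improves to $\Ot(\sqrt{T\gamma_T})$, but the gain from collaboration is lost.

We now show that this trade-off and the form of $\Phi_\tau$ are necessary.
For a \emph{heterogeneity profile} $\mathbf d\in[0,\infty)^N$, let $\mathcal P(\mathbf d)$ be the set of instances $(g_1,\dots,g_N)$ with the following property: for some $g$ in the unit ball and some ordering of the agents, $\|g_n-g\|_\infty\le d_n$ for all $n$.
Taking $x$ to be a maximizer of $g$ shows that $\Phi_\tau\le2\Psi_\tau(\mathbf d)$ on $\mathcal P(\mathbf d)$, where
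\[
\Psi_\tau(\mathbf d)\triangleq\min_{\tau\le s\le T}\Big\{\sqrt{s\kappa_s}+\frac TN\sum_{n=1}^N\min\{d_n,w_s\}\Big\}.
\]
The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$, depending only on $\sigma$, such that the following holds for every kernel and every real $\tau\in[1,T]$ with $\kappa_\tau\ge16$.
Consider any algorithm, which may know $\mathbf d$ and share all observations among the agents.
\begin{itemize}
\item[(a)] For every profile $\mathbf d$, some instance in $\mathcal P(\mathbf d)$ has
\[
\E[\bar R_T]\ge c\Big(\sqrt{T\kappa_{NT}/N}+\frac{\max\{0,\Psi_\tau(\mathbf d)-2\sqrt{\tau\kappa_\tau}\}}{\log(eN)}\Big).
\]
\item[(b)] There is a function $g$, independent of the algorithm, with the following property. If an agent (possibly the target) has expected regret below $Tw_\tau/32$ on every instance, then its expected regret is at least $c\sqrt{\tau\kappa_\tau}$ when all objectives equal $g$.
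\end{itemize}
\end{theorem}

Together, the two parts apply to any algorithm that keeps every agent's expected regret below $Tw_\tau/32$.
Its average regret on some instance of $\mathcal P(\mathbf d)$ is at least of order $\sqrt{T\kappa_{NT}/N}+\Psi_\tau(\mathbf d)/\log(eN)$.
FFE attains both quantities up to logarithmic factors, for all profiles at once.

If no individual guarantee is required, apply part (a) at the smallest $\tau_0$ with $\kappa_{\tau_0}\ge16$, assuming $\kappa_T\ge16$.
Since $\Psi_1\le\Psi_{\tau_0}$, FFE with $\tau=1$ is minimax optimal on every $\mathcal P(\mathbf d)$, up to logarithmic factors and an additive $\Ot(\sqrt{\tau_0})$.
Here $\tau_0$ depends only on the kernel and the domain.
Thus not knowing the heterogeneity costs almost nothing on average, whereas protecting each individual has the price given by part (b).

\section{Related Works}
FTS~\cite{dai2020} has been extended to differential privacy~\cite{dai2021} and to meta-learning~\cite{dai2022}.
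The recent GUIDE-FBO~\cite{wei} exchanges distributions of maximizers and preserves the regret rate of GP-UCB.
These analyses retain a single-agent leading term.
Lin et al.~\cite{lin} prove a gain from transfer when a model of the difference between source and target is available, and Pavlovic et al.~\cite{pavlovic} attain the centralized rate for identical objectives.

Among works on heterogeneous bandits, Wang et al.~\cite{wang} study finitely many arms with a uniform dissimilarity radius, known or unknown, and Do et al.~\cite{do} study linear contextual bandits with a known radius.
The closest work is that of Sessa et al.~\cite{sessa}, who adapt to the largest RKHS distance between a task and the average task.
They allow tasks to arrive in an arbitrary order, which we do not.
Theorem~\ref{thm:main} improves their dependence on the information gain and replaces the largest distance by a truncated average of gaps at a single input.

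Several of our tools are borrowed.
\textsc{Elim} is built from~\cite{dudik,camilleri} and the Kiefer--Wolfowitz argument~\cite{kiefer}, and a design over several clients appears in~\cite{huang}.
The selection of the largest successful level resembles Lepski's method~\cite{lepski}, and the use of smaller samples at costlier levels resembles multilevel Monte Carlo~\cite{giles}.
Theorem~\ref{thm:lower}(b) is a kernel analogue of Lattimore's Pareto regret frontier~\cite{lattimore}.
Our hard instances use the normalized features of a $D$-optimal design, as Ma and Scarlett~\cite{ma} do, and the first term of Theorem~\ref{thm:lower}(a) is essentially their bound for $NT$ queries.
They perturb the zero function.
We perturb a function under which every informative query incurs regret, and this yields the remaining terms.

\section{Conclusion and Future Works}
We have replaced the robustness guarantee of FTS by bounds that quantify the gain from collaboration.
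For general kernels, they determine up to logarithmic factors how the average regret depends on the heterogeneity profile and what it costs to protect every agent.
Our results are theoretical, and FFE assumes synchronous agents that follow the protocol.
Natural next steps are to shorten its messages, to add differential privacy, and to obtain Theorem~\ref{thm:main}(b) with high probability.
We also leave open whether a posterior sampling rule can attain the same rates.

\section*{Broader Impact}
A federated system that is tuned for average performance can serve atypical users badly.
The parameter $\tau$ limits this harm, and Theorem~\ref{thm:lower}(b) shows that every such limit has a cost for typical users.
Applications with sensitive data would need additional protection, because filters reveal which inputs an agent prefers.

\begin{thebibliography}{99}
\small
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
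\bibitem{camilleri} R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design and kernel bandits. In \emph{Proc. ICML}, 2021.
\bibitem{dai2022} Z.~Dai, Y.~Chen, H.~Yu, B.~K.~H. Low, and P.~Jaillet. On provably robust meta-Bayesian optimization. In \emph{Proc. UAI}, 2022.
\bibitem{dai2020} Z.~Dai, B.~K.~H. Low, and P.~Jaillet. Federated Bayesian optimization via Thompson sampling. In \emph{Proc. NeurIPS}, 2020.
\bibitem{dai2021} Z.~Dai, B.~K.~H. Low, and P.~Jaillet. Differentially private federated Bayesian optimization with distributed exploration. In \emph{Proc. NeurIPS}, 2021.
\bibitem{do} A.~Do, T.~Nguyen-Tang, and R.~Arora. Multi-agent learning with heterogeneous linear contextual bandits. In \emph{Proc. NeurIPS}, 2023.
\bibitem{dudik} M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang. Efficient optimal learning for contextual bandits. In \emph{Proc. UAI}, 2011.
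\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{huang} R.~Huang, W.~Wu, J.~Yang, and C.~Shen. Federated linear contextual bandits. In \emph{Proc. NeurIPS}, 2021.
\bibitem{janz} D.~Janz, A.~Akhavan, and A.~B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
\bibitem{kiefer} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. In \emph{Proc. NeurIPS}, 2015.
\bibitem{lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3), 1991.
\bibitem{lin} H.~Lin, B.~Zhao, M.~Kolar, and C.~Liu. Provable accelerated Bayesian optimization with knowledge transfer. arXiv:2511.03125, 2025.
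\bibitem{ma} C.~Ma and J.~Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
\bibitem{pavlovic} N.~Pavlovic, S.~Salgia, and Q.~Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182, 2024.
\bibitem{sessa} P.~G. Sessa, P.~Laforgue, N.~Cesa-Bianchi, and A.~Krause. Multitask learning with no regret: from improved confidence bounds to active learning. In \emph{Proc. NeurIPS}, 2023.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{Proc. ICML}, 2010.
\bibitem{valko} M.~Valko, N.~Korda, R.~Munos, I.~Flaounas, and N.~Cristianini. Finite-time analysis of kernelised contextual bandits. In \emph{Proc. UAI}, 2013.
\bibitem{wang} Z.~Wang, C.~Zhang, M.~K. Singh, L.~D. Riek, and K.~Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. In \emph{Proc. AISTATS}, 2021.
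\bibitem{wei} J.~Wei, C.~Li, and S.~Wang. GUIDE-FBO: guidance via uncertainty intervention and distributional exchange for federated Bayesian optimization. arXiv:2609.35038, 2026.
\end{thebibliography}

\appendix

\section{Effective Dimension and Optimal Designs}
\label{app:design}
In the appendices, $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $\|v\|_A^2\triangleq v^\top Av$.
Sums over phases, levels or stages range over powers of two.
The two lemmas of this section are standard in kind; we prove them for completeness.

\begin{lemma}
\label{lem:kappa}
(i) The function $\kappa_s$ is nondecreasing, $w_s$ is nonincreasing, both are continuous, and $1/2\le\kappa_s\le s$.
In particular, $w_s\le\sqrt a\,w_{as}$ for $a\ge1$, and for every $m\ge1$ and every power of two $t$,
\begin{equation}
\sum_{r=1,2,4,\dots,t}r\epsilon_{mr}\le(2+\sqrt2)\,t\epsilon_{mt}.
\label{eq:geom}
\end{equation}
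(ii) For every distribution $\pi'$ on $\X$, $\kappa_s\le2s\max_x\|\phi(x)\|^2_{(I+s\Sigma(\pi'))^{-1}}$.

\noindent(iii) For integer $s$, $\kappa_s\le8\max\{1,\sigma^2\}\gamma_s$ and $\gamma_s\le\max\{1,\sigma^{-2}\}(1+\log(1+s))\kappa_s$.
\end{lemma}
\begin{proof}
(i) An eigenvalue $\mu$ of $\Sigma(\pi)$ contributes $s\mu/(1+s\mu)$ to the trace in~\eqref{eq:kappa}.
This is nondecreasing in $s$, and nonincreasing after division by $s$.
The two monotonicity properties follow, and together they imply continuity.
A point mass at an input with $k(x,x)=1$ gives $\kappa_1\ge1/2$, and $\tr\Sigma(\pi)\le1$ gives $\kappa_s\le s$.
Finally, $rw_{mr}=\sqrt{r\kappa_{mr}/m}$ grows by a factor of at least $\sqrt2$ when $r$ doubles, which gives~\eqref{eq:geom}.

(ii) Let $W=s\Sigma(\pi)$ and $W'=s\Sigma(\pi')$.
Since $A(I+A)^{-1}=I-(I+A)^{-1}$ is monotone on positive semidefinite matrices,
\[
\tr[W(I+W)^{-1}]\le\tr[(W+W')(I+W+W')^{-1}]\le\tr[(W+W')(I+W')^{-1}].
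\]
The last expression is at most $2s\max_x\|\phi(x)\|^2_{(I+W')^{-1}}$.

(iii) Let $A_0=I$ and $A_i=A_{i-1}+\phi(x_i)\phi(x_i)^\top$, where $x_i$ attains $v_i\triangleq\max_x\|\phi(x)\|^2_{A_{i-1}^{-1}}$.
The $v_i$ are nonincreasing and at most $1$.
Applying (ii) to the empirical distribution of $x_1,\dots,x_s$ gives
\[
\kappa_s\le2sv_{s+1}\le2\sum_{i\le s}v_i\le4\sum_{i\le s}\log(1+v_i)=4\log\det A_s .
\]
The first claim follows from $\log(1+\mu)\le\max\{1,\sigma^2\}\log(1+\mu/\sigma^2)$.
For the second, take any $s$ inputs.
Each eigenvalue $\mu$ of $\sum_i\phi(x_i)\phi(x_i)^\top$ is at most $s$, and satisfies both $\log(1+\mu/\sigma^2)\le\max\{1,\sigma^{-2}\}\log(1+\mu)$ and $\log(1+\mu)\le\frac\mu{1+\mu}(1+\log(1+\mu))$.
Now sum over the eigenvalues.
\end{proof}

\begin{lemma}
\label{lem:design}
The design~\eqref{eq:design} satisfies, for every $\theta\in E$,
\[
\frac1m\sum_{n\in G}\|\phi(\theta_n)\|^2_{\Lambda_n^{-1}}\le\frac1m\sum_{n\in G}\tr(\Sigma_n\Lambda_n^{-1})\le w_{mr}^2 .
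\]
The first inequality is an equality on the support of $q$.
Both statements hold with any real $s\ge1$ in place of $mr$.
\end{lemma}
\begin{proof}
The derivative of $\sum_n\log\det\Lambda_n$ at $q$, in the direction of the point mass at $\theta$, is $mr\sum_n[\|\phi(\theta_n)\|^2_{\Lambda_n^{-1}}-\tr(\Sigma_n\Lambda_n^{-1})]$.
It is nonpositive by optimality.
Its mean under $\theta\sim q$ is zero, so it vanishes on the support.
The second inequality follows from~\eqref{eq:kappa}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We first analyze \textsc{Elim}, then a single pilot, and then a whole stage.
The first lemma shows that a group estimates the value of a plan at the pooled rate, although its members have different objectives and query different inputs.

\begin{lemma}
\label{lem:est}
Conditionally on the history before a phase, each $\theta\in E$ satisfies $|\hat V(\theta)-V(\theta)|\le\epsilon_{mr}$ with probability at least $1-2e^{-L}$.
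\end{lemma}
\begin{proof}
Write $w=w_{mr}$, $h=w/\sqrt L$, $c_{n,j}=\phi(\theta_n)^\top\Lambda_n^{-1}\phi(X_{n,j})$, and $g_n=\phi^\top\omega_n$ with $\|\omega_n\|_2\le1$.
Since $r\Sigma_n=(\Lambda_n-I)/m$,
\begin{align*}
\sum_{n,j}\E[c_{n,j}Y_{n,j}]&=V(\theta)-\frac1m\sum_n\phi(\theta_n)^\top\Lambda_n^{-1}\omega_n,\\
\sum_{n,j}\E[c_{n,j}^2]&=\frac1m\sum_n\phi(\theta_n)^\top\Lambda_n^{-1}(\Lambda_n-I)\Lambda_n^{-1}\phi(\theta_n)\le w^2,
\end{align*}
where the inequality uses Lemma~\ref{lem:design}.
As $\Lambda_n\succeq I$, the bias in the first line is at most $\frac1m\sum_n\|\phi(\theta_n)\|_{\Lambda_n^{-1}}\le w$ in absolute value.
Since $|c-\operatorname{clip}(c)|\le c^2/h$ and $|g_n|\le1$, clipping changes the mean by at most $w^2/h=w\sqrt L$.

We use Bernstein's inequality in the following form~\cite[Theorem~2.10]{blm}.
If independent variables $\xi_j$ satisfy $\sum_j\E|\xi_j|^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$, then $|\sum_j(\xi_j-\E\xi_j)|\le\sqrt{2vL}+bL$ with probability at least $1-2e^{-L}$.

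For $p\ge2$, the $p$th absolute moment of a standard Gaussian is at most $p!/2$.
Minkowski's inequality then gives $\E[|Y_{n,j}|^p\mid X_{n,j}]\le\frac{p!}2(1+\sigma)^p$.
So the summands of~\eqref{eq:est} satisfy the condition with $v=(1+\sigma)^2w^2$ and $b=(1+\sigma)h$.
The total error is at most $w+w\sqrt L+(1+\sigma)(\sqrt2+1)w\sqrt L\le\lambda w$.
\end{proof}

For a group $G$, write $\avg_Gv_n\triangleq|G|^{-1}\sum_{n\in G}v_n$, and write $\avg$ for $\avg_{[N]}$.
The \emph{loss} of a plan is $\ell(\theta)\triangleq\avg_G\Delta_n(\theta_n)$, which is a constant minus $V(\theta)$.
Let $\ell^*\triangleq\min_{\theta\in\Theta}\ell(\theta)$.

\begin{lemma}
\label{lem:elim}
Suppose that all estimates in a run of \textsc{Elim}$(G,\Theta,t)$ satisfy the bound of Lemma~\ref{lem:est}.
Let $E_r$ be the set of plans at the start of phase $r$. Then
\begin{equation}
\ell(\hat\theta)\le\ell^*+2\epsilon_{mt},\qquad\sum_rr\max_{\theta\in E_r}\ell(\theta)\le2t\ell^*+2+29t\epsilon_{mt}.
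\label{eq:elim}
\end{equation}
If the run builds a filter of level $s$, then its regret is at most $30s\epsilon_s$ and~\eqref{eq:filter} holds.
\end{lemma}
\begin{proof}
In phase $r$, the estimate of a plan with loss at most $\ell^*+2\epsilon_{mt}$ is within $2\epsilon_{mt}+2\epsilon_{mr}\le4\epsilon_{mr}$ of the largest estimate.
Such a plan is therefore never eliminated.
Comparing with an optimal plan shows that $\ell(\hat\theta)\le\ell^*+2\epsilon_{mr}$ in phase $r$, and that every survivor of phase $r$ has loss at most $\ell^*+6\epsilon_{mr}$.
Losses in the first phase are at most $2$.
Hence the sum in~\eqref{eq:elim} is at most $2t\ell^*+2+12\sum_{r\le t/2}r\epsilon_{mr}$.
By~\eqref{eq:geom}, the last term is at most $12(1+\sqrt2)t\epsilon_{mt}\le29t\epsilon_{mt}$.

For a filter, $m=1$, $\ell=\Delta_n$ and $\ell^*=0$.
The regret bound follows from $2\le\epsilon_1\le s\epsilon_s$.
If $x$ survives, then $\Pi_n(x)=x$ and $\Delta_n(x)\le6\epsilon_s$.
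Otherwise $\Delta_n(\Pi_n(x))\le2\epsilon_s<\Delta_n(x)$.
This proves~\eqref{eq:filter}.
\end{proof}

The next lemma explains the choice of group size: a pilot is cheap for the federation, yet accurate to within the price of its level.

\begin{lemma}
\label{lem:size}
For $s\le t$, the size $m=m_{s,t}$ satisfies
\[
\frac mNs\epsilon_s\le2\sqrt L\,t\epsilon_{Nt},\qquad\frac mN\epsilon_{mt}\le\epsilon_{Nt},\qquad\epsilon_{mt}\le\rho_{s,t}.
\]
Moreover, either $m=N$ or $m\ge Lt/s$.
\end{lemma}
\begin{proof}
Let $y=\sqrt L\,Nt\epsilon_{Nt}/(s\epsilon_s)$.
Since $\kappa_{Nt}\ge\kappa_s$, we have $y\ge\sqrt{LNt/s}\ge1$.
Thus $m\le2y$, which is the first claim.
The second follows from $\epsilon_{mt}\le\sqrt{N/m}\,\epsilon_{Nt}$.
If $m=N$, the remaining claims are immediate.
Otherwise $m\ge y$, so $\epsilon_{mt}\le(N/y)\epsilon_{Nt}\le s\epsilon_s/t$ and $m^2\ge LNt/s\ge mLt/s$.
\end{proof}

Let $J\triangleq\lfloor\log_2T\rfloor+1$, so that $J\le\min\{T,L\}$.
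Stage $t$ lasts at least $2t$ iterations, so the stages with $t\le T$ cover the horizon.
For the analysis, we let all of these stages run to completion.
There are at most $J$ of them, and each calls \textsc{Improve} at most $J$ times.
A pilot lasts at most $6t$ iterations, and stage $t$ lasts at most $6Jt$.

Fix a minimizer $(x^\circ,s^\circ)$ in~\eqref{eq:Phi}, and put $a_n\triangleq\Delta_n(x^\circ)$ and $\eta_s\triangleq6\epsilon_s$.
Within a given stage, let $b_n\triangleq\Delta_n(z_n)$ be the gaps of the defaults at the start of the stage, and let
\[
H_s\triangleq\avg\min\{a_n,\eta_s\},\qquad Z_s\triangleq\avg\min\{b_n,\eta_s\}.
\]
By~\eqref{eq:filter}, these bound the losses of the filtered input $x^\circ$ and of the filtered defaults, respectively.

\begin{lemma}
\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which all estimates of \textsc{Elim} satisfy the bound of Lemma~\ref{lem:est}, and every pilot satisfies the following, with $\rho=\rho_{s,t}$:
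\begin{align}
\big|\hat\Gamma-(\avg_Gb_n-\ell(\hat\theta))\big|&\le\rho,\label{eq:e1}\\
Z_{s/2}-Z_s&\le2\avg_G\big(\min\{b_n,\eta_{s/2}\}-\min\{b_n,\eta_s\}\big)+12\rho,\label{eq:e2}\\
Z_s&\le2\avg_G\min\{b_n,\eta_s\}+12\rho,\label{eq:e3}\\
\avg_G\min\{a_n,\eta_s\}&\le2H_s+6\rho.\label{eq:e4}
\end{align}
\end{lemma}
\begin{proof}
The error in~\eqref{eq:e1} is conditionally Gaussian with mean zero and variance $2\sigma^2/(mt)$.
With probability at least $1-2e^{-L}$, its absolute value is at most $2\sigma\sqrt{L/(mt)}$.
This is at most $\epsilon_{mt}\le\rho$, by $\kappa_{mt}\ge1/2$ and Lemma~\ref{lem:size}.

For a random variable $\xi\in[0,1]$ with mean $\mu$, convexity gives
\begin{equation}
\E e^\xi\le e^{2\mu},\qquad\E e^{-\xi}\le e^{-\mu/2}.
\label{eq:mgf}
\end{equation}
By~\cite[Theorem~4]{hoeffding}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
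Hence, for fixed numbers $v_n\in[0,\eta_s]$, Markov's inequality shows that each of
\[
\avg v_n\le2\avg_Gv_n+2L\eta_s/m,\qquad\avg_Gv_n\le2\avg v_n+L\eta_s/m
\]
fails with probability at most $e^{-L}$.
If $m<N$, then $L\eta_s/m\le6\rho$ by Lemma~\ref{lem:size}.
If $m=N$, the two averages coincide.
The three vectors averaged in~\eqref{eq:e2}--\eqref{eq:e4} are determined before $G$ is drawn.
Their entries lie in $[0,\eta_s]$, because $\eta_s\le\eta_{s/2}\le\sqrt2\eta_s$.
So each of these three inequalities fails with conditional probability at most $e^{-L}$.

There are at most $J^2$ calls of \textsc{Improve}.
Each contains at most $N+1$ runs of \textsc{Elim}, with at most $J$ phases and $|\X|+1$ plans per run.
The total failure probability is at most
\[
J^2\big[2(N+1)J(|\X|+1)+5\big]e^{-L}\le13N|\X|T^3e^{-L}=\delta.\qedhere
\]
\end{proof}

Both outcomes of a pilot are informative.
A success shows that the group is already losing at least the price of the level.
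A failure shows that little can be gained at that level.

\begin{lemma}
\label{lem:pilot}
On $\mathcal E$, if the pilot of level $s$ in stage $t$ succeeds, then $s\epsilon_s\le t\avg_Gb_n$. If it does not succeed, then
\[
Z_{s/2}-Z_s\le22\rho_{s,t}\qquad\text{and}\qquad Z_s\le4H_s+34\rho_{s,t}.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_{s,t}$.
If $\hat\Gamma\ge2\rho$, then~\eqref{eq:e1} and $\ell(\hat\theta)\ge0$ give $\avg_Gb_n\ge\rho\ge s\epsilon_s/t$.

Otherwise,~\eqref{eq:e1},~\eqref{eq:elim} and $\epsilon_{mt}\le\rho$ give
\[
\avg_Gb_n\le\ell(\hat\theta)+3\rho\le\ell^*+5\rho .
\]
The set~\eqref{eq:plans} contains the filtered defaults, so $\ell^*\le\avg_G\min\{b_n,\eta_s\}$ by~\eqref{eq:filter}.
The group average in~\eqref{eq:e2} is therefore at most $5\rho$, and the first inequality follows.
The set~\eqref{eq:plans} also contains the filtered input $x^\circ$, so $\ell^*\le2H_s+6\rho$ by~\eqref{eq:filter} and~\eqref{eq:e4}.
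Substituting $\avg_Gb_n\le2H_s+11\rho$ into~\eqref{eq:e3} gives the second inequality.
\end{proof}

The following lemma is the main step.
Its bound does not involve the previous defaults, so errors do not accumulate from stage to stage.

\begin{lemma}
\label{lem:stage}
On $\mathcal E$, the defaults $z_n^+$ at the end of stage $t$ satisfy
\[
t\avg\Delta_n(z_n^+)\lesssim\lambda\Phi_\tau+Jt\epsilon_{Nt}.
\]
\end{lemma}
\begin{proof}
Let $s^*$ be the largest power of two not exceeding $\min\{s^\circ,t\}$, so that $\tau\le s^*\le t$.
We claim that
\begin{equation}
s^*\epsilon_{s^*}+tH_{s^*}\le9\lambda\Phi_\tau.
\label{eq:oracle}
\end{equation}
In all cases $s^*\epsilon_{s^*}\le\lambda\sqrt{s^\circ\kappa_{s^\circ}}$.
If $s^\circ\ge t$, then $s^*=t$ and $tH_{s^*}\le6s^*\epsilon_{s^*}$.
If $s^\circ<t$, then $s^\circ<2s^*$ and $\eta_{s^*}\le6\sqrt2\lambda w_{s^\circ}$, so $tH_{s^*}\le9\lambda T\avg\min\{a_n,w_{s^\circ}\}$.
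This proves~\eqref{eq:oracle}.

Applying~\eqref{eq:elim} and~\eqref{eq:filter} to the call in line 10 gives
\[
\avg\Delta_n(z_n^+)\le\min\{H_{\hat s},Z_{\hat s}\}+2\epsilon_{Nt}.
\]
If $\hat s\ge s^*$, then $H_{\hat s}\le H_{s^*}$, and~\eqref{eq:oracle} finishes the proof.
If $\hat s<s^*$, no pilot of a level in $(\hat s,s^*]$ succeeded.
By Lemma~\ref{lem:pilot} and~\eqref{eq:geom},
\[
Z_{\hat s}=Z_{s^*}+\sum_{\hat s<s\le s^*}(Z_{s/2}-Z_s)\le4H_{s^*}+56\sum_{\hat s<s\le s^*}\rho_{s,t}\lesssim H_{s^*}+\frac{s^*\epsilon_{s^*}}t+J\epsilon_{Nt},
\]
and~\eqref{eq:oracle} again finishes the proof.
\end{proof}

For $t>\tau$, let $\bar b_t$ be the value of $\avg b_n$ in stage $t$.
Apply Lemma~\ref{lem:stage} to stage $t/2$ and use $(t/2)\epsilon_{Nt/2}\le t\epsilon_{Nt}$.
For an absolute constant $C_1\ge1$, we obtain on $\mathcal E$
\begin{equation}
t\bar b_t\le F_t\triangleq C_1(\lambda\Phi_\tau+Lt\epsilon_{Nt}).
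\label{eq:Ft}
\end{equation}
The numbers $F_t$ are deterministic and at least $\tau\epsilon_\tau$. By~\eqref{eq:geom} and $J\le L$,
\begin{equation}
\tau\epsilon_\tau+J\sum_{\tau<t\le T}F_t\lesssim\lambda L^2\big(\Phi_\tau+\sqrt{T\kappa_{NT}/N}\big).
\label{eq:sumF}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on $\mathcal E$.
In stage $t$, an agent builds at most two filters of each level $s\le t$.
By Lemma~\ref{lem:elim} and~\eqref{eq:geom}, its total regret from building filters is at most
\[
60\sum_{t\le T}\sum_{s\le t}s\epsilon_s\lesssim T\epsilon_T\le T\epsilon_\tau .
\]
The initial defaults are never queried unfiltered, because the first stage has no pilots.
Hence every other query of the agent is an output of one of its filters, whose level is at least $\tau$.
By~\eqref{eq:filter}, such queries contribute at most $6T\epsilon_\tau$ during the first $T$ iterations.
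\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Define the \emph{cost} of iteration $i$ as the conditional expectation of $\avg\Delta_n(x_{n,i})$, given everything that precedes the agents' draws from their designs in that iteration.
Let $\tilde R$ be the total cost of the first $T$ iterations.
Then $\E[\bar R_T]=\E[\tilde R]$ and $0\le\tilde R\le2T$, so the complement of $\mathcal E$ contributes at most $2\delta T$.
In a phase of \textsc{Elim}, all members draw from the same $q$, so the group contributes $\frac mN\E_{\theta\sim q}\ell(\theta)$ to the cost of each iteration.
Costs are nonnegative, so it suffices to bound the costs of the completed stages on $\mathcal E$.

The first stage costs at most $30\tau\epsilon_\tau+2\tau\eta_\tau\lesssim\tau\epsilon_\tau$.
Now consider a pilot in a stage $t>\tau$.
The agents outside $G$ query their defaults and contribute at most $6t\bar b_t$.
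For the members, we use Lemma~\ref{lem:elim} and $\ell^*\le\avg_Gb_n$.
Their filters, the joint elimination and line 7 together contribute at most
\[
\frac mN\Big(31s\epsilon_s+4t\avg_Gb_n+31t\epsilon_{mt}\Big)\lesssim t\bar b_t+\sqrt L\,t\epsilon_{Nt}\lesssim F_t .
\]
Here we used Lemma~\ref{lem:size}, $\frac mN\avg_Gb_n\le\bar b_t$, and~\eqref{eq:Ft}.
In the same way, line 10 costs at most a constant times $\hat s\epsilon_{\hat s}+F_t$.

It remains to bound $\hat s\epsilon_{\hat s}$.
Let $G_s$ be the pilot group of level $s$ in this stage.
By Lemma~\ref{lem:pilot} and~\eqref{eq:Ft},
\[
\mathbf 1_{\mathcal E}\,\hat s\epsilon_{\hat s}\le\tau\epsilon_\tau+\mathbf 1\{t\bar b_t\le F_t\}\sum_{\tau<s\le t}t\avg_{G_s}b_n .
\]
The indicator on the right is determined at the start of the stage.
Given the history up to that time, each $\avg_{G_s}b_n$ has mean $\bar b_t$.
So the right side has expectation at most $\tau\epsilon_\tau+JF_t$.

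Altogether, the cost of stage $t$ multiplied by $\mathbf 1_{\mathcal E}$ has expectation $\lesssim JF_t$.
Summing over the stages and applying~\eqref{eq:sumF} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:target}}
\label{app:target}
\textbf{Part (a).}
By Lemma~\ref{lem:est}, the estimates used for the target's filter are all accurate, except with probability $2J|\X|e^{-L}\le\delta/2$.
In that case, Lemma~\ref{lem:elim} shows that building the filter costs at most $30\tau\epsilon_\tau$.
By~\eqref{eq:filter} and~\eqref{eq:gapdist},
\[
\Delta(\Pi(\hat x_{n,i}))\le\min\{2d_n+\Delta_n(\hat x_{n,i}),\,6\epsilon_\tau\}.
\]
This gives $R_T\le30\tau\epsilon_\tau+6T\epsilon_\tau\le36T\epsilon_\tau$.

For an iteration $i$ after the filter is built, let $x_i$ be the target's query.
Let $\mu_i$ be the conditional mean of $\Delta(x_i)$ given the past and the current suggestions.
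The display above shows that $\mu_i\le\psi'_i$ when the estimates were accurate.
In any case $\Delta(x_i)/2\in[0,1]$, so by~\eqref{eq:mgf} the products of the factors $\exp(\Delta(x_i)/2-\mu_i)$ form a supermartingale.
By Markov's inequality, $\sum_i\Delta(x_i)\le2\sum_i\mu_i+2L$, except with probability $e^{-L}\le\delta/2$.
This proves the second bound.

\textbf{Part (b).}
Work on the intersection of $\mathcal E$ with the event of part (a).
The first stage of FFE lasts fewer than $4\tau$ iterations, so it contributes at most $24\tau\epsilon_\tau$ to $\sum_i\psi'_i$.
A later stage $t$ lasts at most $6Jt$ iterations, and in each of them
\[
\psi'_i\le\avg\min\{2d_n,6\epsilon_\tau\}+\bar b_t\le6\lambda\avg\min\{d_n,w_\tau\}+\bar b_t .
\]
By~\eqref{eq:Ft} and~\eqref{eq:sumF},
\[
R_T\lesssim L+\lambda T\avg\min\{d_n,w_\tau\}+\lambda L^2\big(\Phi_\tau+\sqrt{T\kappa_{NT}/N}\big).
\]
The term $L$ is absorbed because $\Phi_\tau\ge1/\sqrt2$.
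Finally, take $s=\tau$ and a maximizer of $f$ in~\eqref{eq:Phi}.
By~\eqref{eq:gapdist}, this gives $\Phi_\tau\le\sqrt{\tau\kappa_\tau}+2T\avg\min\{d_n,w_\tau\}$, which completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
All the lower bounds follow from one lemma.
It provides a function $g$ and a random perturbation of it such that any set of agents must either pay for checking $g$ or suffer under the perturbation.

\begin{lemma}
\label{lem:hard}
Let $\kappa_s\ge16$ and $0<u\le w_s$.
There are a function $g$ and a random function $g'$, both in the RKHS unit ball and with $\|g'-g\|_\infty\le u$, that have the following property.
Fix any algorithm, any nonempty set $Q$ of agents, and any objectives for the agents outside $Q$. Put $K=|Q|T$.
Let $R_0$ be the expected total regret of $Q$ when all its members have objective $g$.
Let $R_1$ be the same quantity when they all have objective $g'$, averaged over $g'$. Then
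\[
R_0\ge\min\Big\{\frac{uK}{1024},\frac{\sigma^2\kappa_s}{64u}\Big\}\qquad\text{or}\qquad R_1\ge\frac{uK}{32}.
\]
\end{lemma}
\begin{proof}
\emph{Normalized features.}
As in~\cite{ma}, let $\pi$ maximize $\log\det\Lambda$, where $\Lambda=I+s\Sigma(\pi)$.
Put $v=\tr(\Sigma(\pi)\Lambda^{-1})$ and $\zeta(x)=\Lambda^{-1/2}\phi(x)/\sqrt v$.
By Lemma~\ref{lem:design} for a single agent, $\|\zeta(x)\|_2\le1$ for all $x$, with equality on the support of $\pi$.
By Lemma~\ref{lem:kappa}(ii), $sv\ge\kappa_s/2$. Consequently
\begin{equation}
\E_{z\sim\pi}[\zeta(z)\zeta(z)^\top]\preceq\frac I{sv}\preceq\frac{2I}{\kappa_s}.
\label{eq:iso}
\end{equation}
Moreover, for any vector $\xi$, the function $\xi^\top\zeta(\cdot)$ has RKHS norm at most $\|\xi\|_2/\sqrt v\le\sqrt2\|\xi\|_2/w_s$.

\emph{The functions.}
Fix $x_0$ in the support of $\pi$, and let $\alpha=u/8$. Define
\[
a(x)=\zeta(x_0)^\top\zeta(x),\qquad\zeta^\perp(x)=\zeta(x)-a(x)\zeta(x_0),\qquad h_z(x)=\zeta(z)^\top\zeta^\perp(x),
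\]
and set $g=\alpha a$ and $g^z=g+4\alpha h_z$.
Note that $h_z(x)=\zeta^\perp(z)^\top\zeta(x)$.
So $g$ and $g^z$ have RKHS norm at most $5\sqrt2\alpha/w_s\le1$, and $\|g^z-g\|_\infty\le4\alpha\le u$.

By~\eqref{eq:iso} and Markov's inequality, $\pi\{z:|a(z)|>1/2\}\le8/\kappa_s\le1/2$.
Let $\nu$ be $\pi$ conditioned on $|a(z)|\le1/2$, and let $g'=g^z$ with $z\sim\nu$.

\emph{Informative queries incur regret.}
The gap function of $g$ is $\Delta^g(x)=\alpha(1-a(x))$.
Therefore $\|\zeta^\perp(x)\|_2^2\le1-a(x)^2\le2\Delta^g(x)/\alpha$.
Together with $\nu\le2\pi$ and~\eqref{eq:iso}, this gives
\begin{equation}
h_z(x)^2\le\frac{2\Delta^g(x)}\alpha,\qquad\E_{z\sim\nu}[h_z(x)^2]\le\frac{8\Delta^g(x)}{\alpha\kappa_s}.
\label{eq:info}
\end{equation}
For $z$ in the support of $\nu$, we have $h_z(z)=1-a(z)^2\ge3/4$, so $g^z(z)\ge5\alpha/2$.
The inequality $4h\le1/2+8h^2$ gives $g^z(x)\le\alpha(3/2+8h_z(x)^2)$.
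By~\eqref{eq:info}, the gap function of $g^z$ therefore satisfies
\begin{equation}
\Delta^{g^z}(x)\ge\alpha-16\Delta^g(x)\qquad\text{for all }x\in\X.
\label{eq:conflict}
\end{equation}

\emph{Change of measure.}
Suppose that the first alternative fails, that is, $R_0<\min\{\alpha K/128,\ \sigma^2\kappa_s/(512\alpha)\}$.
Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the history of all agents when the members of $Q$ have objective $g$ and $g^z$, respectively.
Let $x_1,\dots,x_K$ be the queries made by $Q$, and let $F$ be the event $\sum_j\Delta^g(x_j)\le\alpha K/32$.
Markov's inequality gives $\mathbb P_0(F)\ge3/4$.

The two models differ only in the observation laws of the agents in $Q$.
By the chain rule for relative entropy and~\eqref{eq:info},
\[
\E_{z\sim\nu}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\frac{8\alpha^2}{\sigma^2}\,\E_0\sum_j\E_{z\sim\nu}[h_z(x_j)^2]\le\frac{64\alpha R_0}{\sigma^2\kappa_s}\le\frac18 .
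\]
Pinsker's and Jensen's inequalities give $\E_{z\sim\nu}\mathbb P_z(F)\ge3/4-1/4=1/2$.
On $F$, the regret of $Q$ under $g^z$ is at least $\alpha K/2$ by~\eqref{eq:conflict}.
Hence $R_1\ge\alpha K/4=uK/32$.
\end{proof}

In the remaining proofs, $c$ denotes a positive constant that depends only on $\sigma$ and may change from line to line.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
It suffices to prove the lower bound for each of the two terms separately.

For the first term, apply Lemma~\ref{lem:hard} with $Q=[N]$, $s=NT$ and $u=w_{NT}$.
Then $uK=\kappa_s/u=\sqrt{NT\kappa_{NT}}$.
In both alternatives, some instance with identical objectives has total expected regret at least $c\sqrt{NT\kappa_{NT}}$.
Every such instance belongs to $\mathcal P(\mathbf d)$.

For the second term, let $A(s)=\sqrt{s\kappa_s}$ and $W(s)=\frac TN\sum_n\min\{d_n,w_s\}$.
If $W(\tau)\le A(\tau)$, then $\Psi_\tau(\mathbf d)\le2A(\tau)$ and there is nothing to prove.
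Otherwise, since $W(T)\le A(T)$, continuity gives an $s\in[\tau,T]$ with
\[
A(s)=W(s)\ge\Psi_\tau(\mathbf d)/2 .
\]
Sort the numbers $\min\{d_n,w_s\}$ as $u_1\ge\dots\ge u_N$.
The first $\lceil N/2\rceil$ of them carry at least half of the sum, and $\sum_{b\le N}1/b\le\log(eN)$.
Hence there is an index $b\le\lceil N/2\rceil$ such that $u\triangleq u_b$ satisfies
\begin{equation}
\frac{Tbu}N\ge\frac{W(s)}{2\log(eN)},\qquad\frac{\kappa_s}u\ge\frac{\kappa_s}{w_s}=A(s).
\label{eq:choice}
\end{equation}

Take $g$ and $g'$ from Lemma~\ref{lem:hard} for these $s$ and $u$, and let $g'_1,\dots,g'_N$ be independent copies of $g'$.
For $S\subseteq[N]$, let $\mathcal I(S)$ be the instance in which agent $j$ has objective $g'_j$ if $j\in S$ and objective $g$ otherwise.
If $|S|\le b$, then $\mathcal I(S)\in\mathcal P(\mathbf d)$, because at least $b$ entries of $\mathbf d$ are at least $u$.

Draw $S$ uniformly among the sets of size $b-1$, and draw $n$ uniformly outside $S$.
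Condition on $S$, $n$ and $(g'_j)_{j\in S}$, and apply Lemma~\ref{lem:hard} with $Q=\{n\}$.
It gives $R_0/r_0+R_1/r_1\ge1$, where
\[
r_0=\min\Big\{\frac{uT}{1024},\frac{\sigma^2\kappa_s}{64u}\Big\},\qquad r_1=\frac{uT}{32}.
\]
Taking expectations, we find that $\E R_0\ge r_0/2$ or $\E R_1\ge r_1/2$.

Given the instance $\mathcal I(S)$, the index $n$ is uniform among $N-b+1\ge N/2$ agents.
So the expected average regret on $\mathcal I(S)$ is at least $\E R_0/2$.
Given the instance $\mathcal I(S\cup\{n\})$, the index $n$ is uniform among the $b$ perturbed agents.
So the expected average regret there is at least $(b/N)\E R_1$.
Therefore some instance in $\mathcal P(\mathbf d)$ has
\[
\E[\bar R_T]\ge\min\Big\{\frac{r_0}4,\frac{br_1}{2N}\Big\}\ge c\min\Big\{\frac{\kappa_s}u,\frac{Tbu}N\Big\}\ge c\,\frac{\Psi_\tau(\mathbf d)}{\log(eN)},
\]
where the last step uses~\eqref{eq:choice}.
\end{proof}

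\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Apply Lemma~\ref{lem:hard} with $s=\tau$ and $u=w_\tau$.
Let $Q$ consist of the given agent, and give all other agents the objective $g$.
The hypothesis excludes the second alternative.
Hence $R_0\ge c\min\{Tw_\tau,\kappa_\tau/w_\tau\}=c\sqrt{\tau\kappa_\tau}$, since $T\ge\tau$.
\end{proof}

\end{document}
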